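# Large Deviations on Shrinking Balls for Wide Gaussian ReLU Networks with Two Hidden Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study on how small a ball the functional large deviation principle for wide Gaussian networks remains valid. For ReLU networks without biases and with two hidden layers of width $n$, the lower bound holds on balls of radius $n^{-\alpha}$ for every $\alpha<1/4$, uniformly over the level sets of the rate function. For every $\alpha>1/4$ this uniform bound is false once the input dimension is large enough. For $\alpha>3/8$, again in large dimension, it fails around a single explicit function. With one hidden layer it holds for every $\alpha<1/2$. The counterexamples have a conical singularity along a curved submanifold, and their analysis combines Gaussian concentration, Fourier estimates and a counting argument.

## 1. Introduction

After division by $\sqrt n$, the output of a fully connected network with Gaussian weights and hidden layers of width $n$ satisfies a large deviation principle (LDP) with speed $n$. For Lipschitz activations, ReLU included, Macci, Pacchiarotti, Papagiannouli, Torrisi and Trevisan [MPPTT] proved this in the topology of uniform convergence. Thus the rescaled network $Z_n$ falls in a small fixed ball around a function $z$ with probability roughly $e^{-nI(z)}$, where $I$ is their rate function.

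Since $Z_n$ fluctuates on the scale $n^{-1/2}$, one may hope to let the radius shrink almost to that scale. We show that for ReLU this is possible with one hidden layer, but in general not with two. In the latter case, the critical exponent for a statement valid in all input dimensions is exactly $1/4$.

### 1.1. Main result and outline of its proof

In the form of Freidlin and Wentzell [FW, Chapter 3], the lower bound of the LDP says that

$$\liminf_{n\to\infty}\ \inf_{z:\,I(z)\le s}\Big\{\frac1n\log P\big(\|Z_n-z\|_\infty\le\varepsilon_n\big)+I(z)\Big\}\ge0\quad\text{for every }s<\infty,\tag{1.1}$$

whenever $\varepsilon_n$ is a positive constant. If (1.1) holds for some $\varepsilon_n\to0$, then the LDP upper bound shows that the ball of radius $\varepsilon_n$ around any $z$ with $I(z)<\infty$ has probability $e^{-nI(z)+o(n)}$. Definitions are in Section 2.

**Theorem 1.1.** *Let $Z_n$ be the rescaled scalar output, on the unit ball of $\mathbb R^d$, of a Gaussian ReLU network without biases whose hidden layers have width $n$. There is an absolute constant $C_0$ such that the following hold.*

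*(a) With one hidden layer, (1.1) holds for $\varepsilon_n=n^{-\alpha}$, for every $d$ and every $\alpha<1/2$.*

*(b) With two hidden layers, (1.1) holds for $\varepsilon_n=n^{-\alpha}$, for every $d$ and every $\alpha<1/4$.*

*(c) With two hidden layers, let $1/4<\alpha\le2/5$ and $d\ge C_0/(\alpha-1/4)$. There are constants $0<s<s'$ and functions $z_n$ such that, for all large $n$,*

$$I(z_n)\le s\qquad\text{and}\qquad P\big(\|Z_n-z_n\|_\infty\le n^{-\alpha}\big)\le e^{-ns'}.\tag{1.2}$$

*(d) If moreover $\alpha>3/8$ and $d\ge C_0/(\alpha-3/8)$, then (1.2) holds with an explicit function $z_n=z$ that does not depend on $n$.*

The condition $\alpha\le2/5$ is harmless, because (1.2) persists when $\alpha$ increases. For two hidden layers and large $d$, the critical exponent in (1.1) therefore lies in $[1/4,\,1/4+C_0/d]$.

Heuristically, the exponent arises as follows. The cheapest way to produce certain functions is to give $M\ll n$ neurons weights of order $\sqrt{n/M}$. This leaves a sampling error $M^{-1/2}$, and each such neuron carries Gaussian noise of relative size $\sqrt{M/n}$. In the first hidden layer the noise is $d$-dimensional and can be removed at a logarithmic cost. In the second it has about $n$ degrees of freedom and cannot. The two errors balance at $n^{-1/4}$.

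The proof has three parts.

(i) In Section 3 we prove (a) and (b). We use a change of measure that caps the size of the neurons, and a stability estimate with respect to the kernel of the first layer.

(ii) In Section 4 we construct functions with a conical singularity along a paraboloid. A network that resolves the singularity at nearly optimal cost must build almost all of the cone from about $n\varepsilon_n^2$ neurons.

(iii) In Section 5 we show that so few neurons do not suffice, which gives (c) and (d). For (c) we must exclude that the first layer adapts to the target and repairs the error. The estimate that does this is proved in Appendix A.

### 1.2. Relation to the literature

LDPs on finite input sets are due to [MPT] for bounded activations, and to [Vo, MPPTT] for ReLU. Functional versions are in [ABH, MPPTT], and convolutional networks are treated in [BDL]. These results concern sets that do not depend on $n$. The Gaussian limit has a developed quantitative theory, see for instance [FHMNP], but we know of no earlier result of either sign on the admissible radius in (1.1).

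In [PTZ], Varadhan's lemma is used to describe tempered Bayesian posteriors. Theorem 1.1 limits how sharp a loss such a description can accommodate. For $\mathcal L_n(f)=s'\min\{1,n^\alpha\|f-z_n\|_\infty\}$, (1.2) gives $\mathbb E e^{-n\mathcal L_n(Z_n)}\le2e^{-ns'}$, although $\inf(I+\mathcal L_n)\le s$.

Several ingredients are borrowed.

- The interpolation in Lemma 3.2 follows Chatterjee's quantitative Sudakov–Fernique inequality [Ch].
- The representation of smooth functions by ReLU features in Lemma 4.1 is standard [Ba].
- The last step of (d) is a variant of the lower bound for approximating a ball by zonotopes [BLM].
- Appendix A uses Maurey's sampling [Pi], and a norm in the spirit of the approximate description length of Daniely and Granot [DG].

### 1.3. Perspectives

We do not determine the critical exponent for a fixed $d$. For $1/4<\alpha\le3/8$ our centres depend on $n$, and we do not know whether a fixed centre can be used. Networks with three or more hidden layers are not treated.

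## 2. Notation and basic facts

### 2.1. General notation

Positive constants $C,c$ may depend on the parameters fixed before $n\to\infty$. They never depend on $n$, on the centre of the ball, or on the weights. Constants $C_p,c_p$ depend only on the integer $p$, and the constant in $O(1/p)$ is absolute. All estimates are meant for large $n$. We write $B_k$ for the closed unit ball of $\mathbb R^k$, $\gamma_k$ for the standard Gaussian measure, and $\sigma(u)=\max\{u,0\}$, applied componentwise.

### 2.2. Entropy and Gaussian inequalities

Relative entropy satisfies

$$\int g\,d\nu\le H(\nu|P)+\log\int e^g\,dP,\qquad \nu(E)\log\frac1{P(E)}\le H(\nu|P)+\log2.\tag{2.1}$$

Let $X$ be a random vector whose log-moment generating function $\Lambda$ under $P$ is finite near $0$. Then $\Lambda$ is the conjugate of the convex function $z\mapsto\inf\{H(\nu|P):\int X\,d\nu=z\}$. The Cramér transform $\Lambda^*$ is therefore the closure of this function. Hence $\Lambda^*(\int X\,d\nu)\le H(\nu|P)$, and if $\Lambda^*(z)<\infty$, then for every $\epsilon>0$ there is $\nu$ with

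$$H(\nu|P)\le\Lambda^*(z)+\epsilon,\qquad\Big\|\int X\,d\nu-z\Big\|_\infty\le\epsilon.\tag{2.2}$$

Besides symmetrization and the Rademacher contraction inequality, we use the following facts, all found in [BLMa].

- *Gaussian concentration.* A $1$-Lipschitz function exceeds its $\gamma_k$-mean by $t$ with probability at most $e^{-t^2/2}$.
- *Talagrand's inequality* [Ta]. Any $\nu$ with $H(\nu|\gamma_k)<\infty$ is the law of some $Y+h$, where $Y\sim\gamma_k$ and $\mathbb E|h|^2\le2H(\nu|\gamma_k)$.
- *Nemirovski's inequality.* The mean $\bar X_n$ of $n$ independent copies of $X\in\mathbb R^N$ satisfies $\mathbb E\|\bar X_n-\mathbb EX\|_\infty^2\le Cn^{-1}\log(2N)\,\mathbb E\|X\|_\infty^2$.
- *Sudakov's inequality.* If the isonormal process has expected supremum $w$ over a subset of a Hilbert space, that subset is covered by $\exp(Cw^2/t^2)$ balls of radius $t$.

### 2.3. Neural networks

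Let $w_1,\dots,w_n\in\mathbb R^d$, the rows $W_1,\dots,W_n\in\mathbb R^n$ of a matrix $W$, and $a\in\mathbb R^n$ be independent standard Gaussian vectors. With two hidden layers, set

$$\phi(x)=n^{-1/2}\big(\sigma(w_i\cdot x)\big)_{i\le n},\qquad u_j(x)=W_j\cdot\phi(x),\qquad Z_n(x)=\frac1n\sum_{j=1}^na_j\sigma(u_j(x)).$$

With one hidden layer, set $Z_n(x)=\frac1n\sum_ia_i\sigma(w_i\cdot x)$. Up to a dilation of the input by $\sqrt d$, these are the processes $n^{-1/2}f^{(L)}_{(n)}$ of [MPPTT] for $L=3$ and $L=2$.

By [MPPTT, Theorem 1.1 and Proposition 4.2], $Z_n$ satisfies the LDP in $C(B_d)$ with speed $n$ and good rate function $I(z)=\sup_FI_F(z|_F)$, where $F$ ranges over the finite subsets of $B_d$. With one hidden layer, $I_F$ is the Cramér transform of $(a_1\sigma(w_1\cdot x))_{x\in F}$. With two,

$$I_F(z)=\inf_{q\succeq0}\big\{J_F(q)+\Lambda_q^*(z)\big\}.\tag{2.3}$$

Here $J_F$ is the Cramér transform of $(\sigma(w_1\cdot x)\sigma(w_1\cdot x'))_{x,x'\in F}$, and $\Lambda_q^*$ is that of $a\sigma(u)$ for $(a,u)\sim\gamma_1\otimes\mathcal N(0,q)$. In [MPPTT] the term $\Lambda_q^*$ appears as an infimum over the kernel of the second layer. The two expressions agree, since both are the rate function of the empirical mean of $a\sigma(u)$.

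For every $s\ge0$ there is $C$ such that, outside an event of probability $e^{-(s+2)n}$,

$$|a|^2+\|W\|_{\rm op}^2+\sum_i|w_i|^2\le Cn.\tag{2.4}$$

Under (2.4), $Z_n$ has a bounded Lipschitz constant. The functions violating this Lipschitz bound form an open set. By the LDP lower bound, every $z$ with $I(z)\le s$ therefore obeys the same bound.

### 2.4. Ridge functions

For $k\ge2$ fix a smooth radial $\chi:\mathbb R^k\to[0,1]$, supported in $B_k$ and equal to $1$ on $\frac12B_k$. Put

$$\mathcal Ff(\xi)=\int\chi(y)f(y)e^{-i\xi\cdot y}dy,\qquad\sigma_{\omega,b}(y)=\sigma(\omega\cdot y+b)\quad(|\omega|=1,\ |b|\le1).$$

Write $\xi=t\omega+\xi'$ with $\xi'\perp\omega$. Integration over $\omega^\perp$ gives rapid decay in $\xi'$. Three integrations by parts along $\omega$ then give, for $|t|\ge1$ and any $K$,

$$\mathcal F\sigma_{\omega,b}(\xi)=-\frac{e^{itb}}{t^2}\int_{\omega^\perp}\chi(y'-b\omega)\cos(\xi'\cdot y')\,dy'+O\big(|t|^{-3}(1+|\xi'|)^{-K}\big).$$

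Consequently,

$$|\mathcal F\sigma_{\omega,b}(\xi)|\le C_K(1+|\xi|)^{-2}(1+|\xi'|)^{-K}\quad\text{for all }\xi,\tag{2.5}$$

$$|\mathcal F\sigma_{\omega,b}(\xi)|\ge c|\xi|^{-2}\quad\text{if }|b|\le\tfrac14,\ |\xi'|\le1,\ |\xi|\ge C.\tag{2.6}$$

Now let $k=p$, let $\lambda$ be large, and let $\mathsf S=\{\lambda\le|\xi|\le2\lambda\}$. For $\Omega\subseteq\mathsf S$ define the seminorm

$$[f]_\Omega=\lambda\int_\Omega|\mathcal Ff|,\qquad[f]=[f]_{\mathsf S}.$$

Let $\mathsf T_\omega(K)$ be the tube of points of $\mathsf S$ within distance $K\ge1$ of the line $\mathbb R\omega$. Integrating (2.5) and (2.6) gives

$$[\sigma_{\omega,b}]\le C_p,\qquad[\sigma_{\omega,b}]_{\mathsf S\setminus\mathsf T_\omega(K)}\le C_p/K,\qquad[\sigma_{\omega,0}]_{\mathsf T_\omega(1)}\ge c_p.\tag{2.7}$$

By Cauchy–Schwarz and Plancherel,

$$[f]\le C_p\lambda^{1+p/2}\|f\|_{L^2(B_p)}.\tag{2.8}$$

If $f$ is affine, then $[f]\le C_K\lambda^{-K}\|f\|_\infty$ for every $K$.

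## 3. Lower bounds on shrinking balls

We begin with a quantitative form of Cramér's lower bound for a single layer.

**Lemma 3.1.** *Fix $A<\infty$. Let $Y_1,\dots,Y_n$ be independent with law $\gamma_k$. Let $X:\mathbb R^k\to\mathbb R^N$, with $N\le n^A$, satisfy one of the following.*

*(i) One has $k\le A$, $X(ty)=t^2X(y)$ for $t\ge0$, and $\|X(y)-X(y')\|_\infty\le A(|y|+|y'|)|y-y'|$. In this case set $r_n=n^{-1/2}\log^2n$.*

*(ii) One has $X(a,y)=a\sigma(\Phi y)$ on $\mathbb R\times\mathbb R^{k-1}$, where the rows of $\Phi$ have norm at most $A$. In this case set $r_n=n^{-1/4}\log^2n$.*

*Let $\Lambda^*$ be the Cramér transform of $X(Y_1)$, and let $\Lambda^*(z)\le A$. Then, with an error term depending only on $A$,*

$$P\Big(\Big\|\frac1n\sum_iX(Y_i)-z\Big\|_\infty\le r_n\Big)\ge e^{-n\Lambda^*(z)-o(n)}.$$

*Proof.* Put $(R,K)=(\log n,1)$ in case (i), and $(R,K)=(n^{1/4},\sqrt{\log n})$ in case (ii). In both cases $\mathbb E\exp(\|X(Y_1)\|_\infty/CK)\le2$. We abbreviate $H(\nu)=H(\nu|\gamma_k)$.

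**Step 1: splitting off the heavy part.** Take $\nu$ from (2.2) with $\epsilon=1/n$. Let $\eta$ be the $\nu$-mass of the set where $d\nu/d\gamma_k>e^{R^2}$, so that $\eta\le C/R^2$. Conditioning on the complement of this set and on the set itself gives $\nu=(1-\eta)\nu_0+\eta\nu_1$, where

$$(1-\eta)H(\nu_0)+\eta H(\nu_1)=H(\nu)-\eta\log\eta-(1-\eta)\log(1-\eta)=H(\nu)+o(1).$$

Components of zero mass are omitted in what follows. By Talagrand's inequality, $\nu_1$ is the law of $Y+h$ with $\mathbb E|h|^2\le2H(\nu_1)$. Put $V=Y+h$ in case (i), and $V=h$ in case (ii). In both cases,

$$\eta\,\mathbb E|V|^2\le2\eta H(\nu_1)+o(1)\le C.$$

**Step 2: capping.** Let $\eta'=\eta\,\mathbb E|V|^2/R^2$. Let $\Theta$ have the law of $V/|V|$ after the law of $V$ is reweighted by $|V|^2$. By homogeneity, $\eta'\,\mathbb EX(R\Theta)=\eta\,\mathbb EX(V)$.

With an independent $Y'\sim\gamma_k$, let $\nu_2$ be the law of $R\Theta+Y'/n$ in case (i), and of $R\Theta+Y'$ in case (ii). By convexity, $H(\nu_2)$ is at most $R^2/2+k\log n$ in case (i), and at most $R^2/2$ in case (ii). Hence $\eta'H(\nu_2)\le\eta H(\nu_1)+o(1)$.

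Replacing $\eta\nu_1$ by $\eta'\nu_2$ changes the integral of $X$ by $O(1/n)$ in case (i). In case (ii), for $Y\sim\gamma_k$ and any random $h$ on the same space,

$$\mathbb E\|X(Y+h)-X(h)\|_\infty\le CK\big(1+(\mathbb E|h|^2)^{1/2}\big).$$

So in this case the change is at most $CK(\sqrt\eta+\eta'R)\le CK/R$.

Let $\tilde\nu=((1-\eta)\nu_0+\eta'\nu_2)/M$, where $M=1-\eta+\eta'=1+O(R^{-2})$. In case (ii) the normalization moves the mean by $O(K/R^2)$. In case (i) we undo its effect on the mean by dilating $\tilde\nu$ by $\sqrt M$, which changes the entropy by $\frac{M-1}2\int|y|^2d\tilde\nu-\frac k2\log M=o(1)$. In both cases,

$$H(\tilde\nu)\le\Lambda^*(z)+o(1),\qquad\Big\|\int X\,d\tilde\nu-z\Big\|_\infty\le r_n/2.$$

**Step 3: change of measure.** We claim that $\int\|X\|_\infty^2d\tilde\nu\le CK^2R^2$. The component $\nu_2$ contributes at most $C\eta'R^4\le CR^2$. For $\nu_0$, split at $\|X\|_\infty=CKR^2$. Below this level use $\int\|X\|_\infty d\nu\le CK$, which follows from (2.1). Above it use the density bound $e^{R^2}$ and the exponential moment of $\|X\|_\infty$.

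By Nemirovski's and Markov's inequalities, the event in the statement has $\tilde\nu^{\otimes n}$-probability at least $1-CK^2R^2\log n/(nr_n^2)=1-o(1)$. The second inequality in (2.1) completes the proof. ∎

The next lemma lets us replace the optimal kernel by the one that the first layer actually produces.

**Lemma 3.2.** *Let $q,q'\succeq0$ have entries differing by at most $\epsilon^2$, where $0<\epsilon\le1$, and let $\Lambda_q^*(z)\le A$. Then there is $z'$ with $\|z-z'\|_\infty\le C\epsilon$ and $\Lambda_{q'}^*(z')\le\Lambda_q^*(z)+2\epsilon$, where $C$ depends only on $A$.*

*Proof.* Take a law $\nu$ of $(a,u)$ from (2.2), and let $\bar z=\int a\sigma(u)\,d\nu$. The entropy of $\nu$ is that of its $a$-marginal plus a conditional entropy $H_0\le A+1$. Also $\int a^2d\nu\le C$. The set $\mathsf K=\{\Lambda_{q'}^*\le\Lambda_q^*(z)+2\epsilon\}$ is closed and convex. By separation, it suffices to find, for each $\ell$ with $\|\ell\|_1=1$, a point $z'\in\mathsf K$ with $\ell\cdot z'\ge\ell\cdot\bar z-C\epsilon$.

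Define

$$\Psi_q(t)=\int\log\mathbb E_{u\sim\mathcal N(0,q)}\big[e^{ta\,\ell\cdot\sigma(u)}\big]\,\nu(da).$$

The function $\sigma_\epsilon(u)=\epsilon\log(1+e^{u/\epsilon})$ is within $\epsilon$ of $\sigma$. Moreover $g=e^{b\,\ell\cdot\sigma_\epsilon}$ satisfies $\sum_{x,x'}|\partial_x\partial_{x'}g|\le(b^2+|b|/\epsilon)g$. Differentiating $\log\mathbb Eg$ along the segment from $q$ to $q'$, and taking $b=ta$, we obtain

$$|\Psi_q(t)-\Psi_{q'}(t)|\le C(t\epsilon+t^2\epsilon^2),\qquad t\ge0.$$

Let $\nu_t$ have the same $a$-marginal as $\nu$ and, given $a$, density proportional to $e^{ta\,\ell\cdot\sigma(u)}$ with respect to $\mathcal N(0,q')$. Then $z_t=\int a\sigma(u)\,d\nu_t$ satisfies $\ell\cdot z_t=\Psi_{q'}'(t)$. The conditional entropy of $\nu_t$ is $h(t)=t\Psi_{q'}'(t)-\Psi_{q'}(t)$, which is continuous and vanishes at $0$.

Let $t$ be the first point of $(0,1/\epsilon]$ at which $h(t)=H_0+\epsilon$, or $t=1/\epsilon$ if there is none. Then $z_t\in\mathsf K$. By (2.1), applied conditionally on $a$,

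$$\ell\cdot\bar z\le\frac{H_0+\Psi_q(t)}t\le\ell\cdot z_t+\frac{H_0-h(t)}t+C\epsilon\le\ell\cdot z_t+C\epsilon.\qquad∎$$

*Proof of Theorem 1.1 (a) and (b).* Let $I(z)\le s$, and let $F$ be a $1/n$-net of $B_d$ with $|F|\le Cn^d$. By (2.4) and the Lipschitz bounds following it, it suffices to approximate $z$ on $F$. Part (a) is then Lemma 3.1(i).

For (b), choose $q$ with $J_F(q)+\Lambda_q^*(z|_F)\le I(z)+1/n$. Its diagonal is bounded because $J_F(q)$ is. By Lemma 3.1(i), with probability at least $e^{-nJ_F(q)-o(n)}$, the matrix $q'=(\phi(x)\cdot\phi(x'))_{x,x'\in F}$ is entrywise within $\epsilon^2=n^{-1/2}\log^2n$ of $q$.

Given such a first layer, take $z'$ from Lemma 3.2 and apply Lemma 3.1(ii). With conditional probability at least $e^{-n\Lambda_q^*(z|_F)-o(n)}$, the network is within $Cn^{-1/4}\log^2n$ of $z$ on $F$. Multiplying the two bounds proves (b). ∎

## 4. Conical singularities

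From now on there are two hidden layers. Let $p=\lfloor(d-1)/4\rfloor$ and $d'=d-1-3p\ge p$. Taking $C_0$ large, we may assume $p\ge120$. We split inputs as

$$x=(x^0,t,v,y)\in\mathbb R\times\mathbb R^{d'}\times(\mathbb R^2)^p\times\mathbb R^p,$$

and weights accordingly as $w=(w^0,w^t,w^v,w^y)$. For $y\in\mathbb R^p$, the notation $x+y$ means that $y$ is added to the last block. Put $Q(v)=(|v_1|^2,\dots,|v_p|^2)$. The number $\kappa\in(0,1/10)$ will be chosen in Section 5, depending only on $p$.

**Lemma 4.1.** *There are $r,\eta\in(0,1/2)$ and a continuous, positively homogeneous $G:\mathbb R^d\to\mathbb R^p$ with*

$$G(1,t,v,y)=y-\eta Q(v)\quad\text{for }|(t,v,y)|\le r,$$

*and with the following property. For every $T>0$ and every probability measure $\mu$ on $S^{p-1}$, the function*

$$z_\mu(x)=T\int\sigma(\theta\cdot G(x))\,\mu(d\theta)\tag{4.1}$$

*satisfies $I(z_\mu)\le\sqrt2(1+\kappa)T$.*

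*Proof.* Let $w\sim\gamma_d$. As $r\to0$, the number $A_r=\mathbb E[(w_1^y)^21_{\{w^0>r|w|\}}]$ tends to $1/2$. Fix $r$ with $A_r\ge1/(2+\kappa)$, and put $g_1(w)=A_r^{-1}w^y1_{\{w^0>r|w|\}}$. Let $x=(1,\bar x)$ with $|\bar x|\le r$. Then $w\cdot x>0$ wherever $g_1(w)\ne0$, so symmetry gives $\mathbb E[g_1(w)\sigma(w\cdot x)]=y$.

Next, for $|u|\le1$ we have $u^2=\int_{-2}^2\psi''(b)\sigma(u-b)\,db$, where $\psi\in C_c^\infty(-2,2)$ equals $u^2$ on $[-1,1]$. Every quadratic form in $\bar x$ is an integral of $(\omega\cdot\bar x)^2$ against a bounded function on $S^{d-2}$. Substitute $w=l(-b,\omega)$ with $l\in[1,2]$. This yields a bounded $g_2$ such that $\mathbb E[g_2(w)\sigma(w\cdot x)]=Q(v)$ for $|\bar x|\le1$.

Put $g=g_1-\eta g_2$ and $G(x)=\mathbb E[g(w)\sigma(w\cdot x)]$. For small $\eta$, we have $\|\theta\cdot g\|_{L^2(\gamma_d)}\le A:=\sqrt2(1+\kappa)$ for all unit vectors $\theta$.

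Fix a finite set $F$, and let $q$ be the mean kernel of the first layer, so that $J_F(q)=0$. The vector $h=(\theta\cdot G)|_F$ has Cameron–Martin norm at most $A$ for $\mathcal N(0,q)$. Shifting $(a,u)$ by $l(\sqrt A,h/\sqrt A)$ costs entropy at most $l^2A$, so (2.1) gives

$$\Lambda_q(\ell)\ge l^2(\ell\cdot\sigma(h)-A)-O(l)\quad\text{as }l\to\infty.$$

Thus $\Lambda_q(\ell)<\infty$ implies $\ell\cdot z_\mu|_F\le AT$. Since $\Lambda_q\ge0$, we get $\Lambda_q^*(z_\mu|_F)\le AT$, and (2.3) concludes the proof. ∎

Let $\pi$ be the law of $x=(1,t,v,\eta Q(v))$, where $t,v_1,\dots,v_p$ are independent, $t$ is uniform in $\frac r4B_{d'}$, and each $v_i$ is uniform in $\frac r{4\sqrt p}B_2$. For $x\in\operatorname{supp}\pi$ and $|y|\le r/4$,

$$z_\mu(x+y)=T\,\mathcal C_\mu(y),\qquad\mathcal C_\mu(y):=\int\sigma(\theta\cdot y)\,\mu(d\theta).\tag{4.2}$$

The curvature of $Q$ ensures that no hyperplane captures much of $\pi$:

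$$\pi\{x:|w\cdot x|\le\rho|w|\}\le C\rho\quad\text{for all }w\ne0,\ \rho>0.\tag{4.3}$$

To see this, let $|w|=1$. Either $|w\cdot x|\ge1/2$ on $\operatorname{supp}\pi$, or one of the independent summands $w^t\cdot t$ and $w^{v_i}\cdot v_i+\eta w_i^y|v_i|^2$ has a coefficient of size at least $c$. That summand has a bounded density. This is clear for the linear summand. For $e\cdot v_i+b|v_i|^2$, complete the square if $|b|\ge|e|/4$. Otherwise, use that its derivative in the direction of $e$ is at least $|e|/2$.

The next lemma shows that the noise in the second layer has about $n$ effective degrees of freedom along $\pi$.

**Lemma 4.2.** *There is $c_1\in(0,1)$ such that, with probability at least $1-e^{-c_1n}$, the following hold.*

*(i) $\sum_i|w_i|^2\le2dn$, and $\frac1n\sum_i1_{\{w_i^0>-r|w_i|\}}w_i^y\otimes w_i^y\preceq\frac12(1+\kappa)^2\,\mathrm{Id}$.*

*(ii) Every subspace $U\subseteq\mathbb R^n$ of dimension at most $c_1n$ satisfies $\int\operatorname{dist}(\phi(x),U)^2\,\pi(dx)\ge c_1n^{-12/p}$.*

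*Proof.* The matrix in (i) has mean $(1-A_r)\mathrm{Id}\preceq\frac12(1+\kappa)\mathrm{Id}$, so (i) follows from Cramér's theorem.

For (ii), let $\lambda=n^{3/p}$ and $\omega_i=w_i^t/|w_i^t|$. Scan $i=1,\dots,n$, and keep $i$ if

- $|w_i^t|\ge1$,
- $|w_i^0|+|w_i^v|+|w_i^y|\le r/16$, and
- $\omega_i$ has distance at least $\lambda^{-1/2}$ from the lines $\mathbb R\omega_j$ already kept.

Since $n\lambda^{-(d'-1)/2}\to0$, each index is kept with conditional probability at least $c$. Hence $M\ge cn$ indices are kept, except with probability $e^{-cn}$.

Fix $v$. As a function of $4t/r\in B_{d'}$, each kept $\phi_i$ equals $\sigma_{\omega_i,b_i}$, for some $|b_i|\le1/4$, times a factor of at least $cn^{-1/2}$. By (2.5) and (2.6), the matrix $(\mathcal F\sigma_{\omega_i,b_i}(\lambda\omega_j))_{i,j}$ has diagonal entries of modulus at least $c\lambda^{-2}$, and other entries $O(n^{-3})$. The Gram matrix of the functions $\chi(y)e^{i\lambda\omega_j\cdot y}$ also has off-diagonal entries $O(n^{-3})$, so its norm is bounded. It follows that

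$$\Big\|\sum_i\beta_i\sigma_{\omega_i,b_i}\Big\|_{L^2(B_{d'})}\ge c\lambda^{-2}|\beta|\quad\text{for all }\beta\in\mathbb R^M.$$

Integrating over $v$ and using interlacing, the matrix $\int\phi\otimes\phi\,d\pi$ has $M$ eigenvalues of size at least $c\lambda^{-4}/n$. If $\dim U\le M/2$, the integral in (ii) is at least the sum of all eigenvalues but the largest $M/2$. This sum is at least $c\lambda^{-4}$. ∎

The constant $c_1$ does not depend on $T$. We fix $T>0$ so small that

$$s:=\sqrt2(1+\kappa)T<s':=\sqrt2(1+2\kappa)T<c_1/2.$$

Given $1/4<\alpha\le2/5$ and $30/p\le\beta<\alpha$, introduce the scales

$$\varepsilon=n^{-\alpha},\quad\rho=n^{-\beta},\quad\zeta=n^{-7/p},\quad\tau=\frac\zeta{\log n},\quad m=\frac{\sqrt\rho}{\zeta^2},\quad N_0=\frac{n\varepsilon^2}{\zeta^3}.\tag{4.4}$$

Then $m\to0$ and $\rho/\tau\le n^{-20/p}$.

We also need a smoothed activation. Take an even Schwartz function $\mathsf k$ with $\hat{\mathsf k}=1$ on $[-1,1]$ and $\|\mathsf k\|_{L^1}\le1+\kappa$. As in [Ru, §2.6], one can take $\hat{\mathsf k}=\chi_N*\chi_{N+2}/\int\chi_N$ with $N$ large, where $\chi_N$ is smooth and even, with $1_{[-N,N]}\le\chi_N\le1_{[-N-1,N+1]}$. Put

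$$\bar\sigma(u)=\int\mathsf k(l)\,\sigma(u-\tau l)\,dl.$$

Then $|\sigma-\bar\sigma|\le C\tau$, and $|\bar\sigma^{(j)}|\le C_j\tau^{1-j}$ for $j\ge1$. The Fourier transform of $\sigma-\bar\sigma$ is $(\hat{\mathsf k}(\tau\xi)-1)/\xi^2$, which vanishes for $|\xi|\le1/\tau$. So for every Gaussian variable $u$ of variance at least $\zeta^2/4$, whatever its mean,

$$|\mathbb E(\sigma-\bar\sigma)(u)|\le Ce^{-(\log n)^2/8}.\tag{4.5}$$

The main result of this section describes the networks that come close to $z_\mu$ at nearly optimal cost.

**Proposition 4.3.** *Let the parameter $\lambda$ in the seminorm $[\,\cdot\,]$ be a fixed positive power of $n$. The following holds for large $n$, uniformly in $\mu$.*

*Suppose that $P(\|Z_n-z_\mu\|_\infty\le\varepsilon)>e^{-ns'}$. Then one can fix the first layer and find an event $E$ for $(a,W)$, with $P(E)\ge\frac18e^{-ns'}$, on which $|a|+\|W\|_{\rm op}\le C\sqrt n$ and*

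$$\|T\mathcal C_\mu-f_1-f_2-f_3\|_{L^2(B_p)}\le C\varepsilon/\rho.\tag{4.6}$$

*Here $f_1,f_2,f_3$ have the following properties, for some random affine functions $L_j$ with coefficients $O(\sqrt n)$.*

*(1) $f_1$ is a sum of at most $N_0$ of the terms $a_j\bar\sigma(L_j)/(n\rho)$. Moreover $[f_1]_\Omega=o(1)$, where $\Omega$ is $\mathsf S$ minus at most $N_0$ tubes of radius $\log n$.*

*(2) $[f_2]\le C_p\kappa T$.*

*(3) $\|f_3\|_\infty\le Cm$, and*

$$f_3=\frac1{n\rho}\sum_ja_j\Big[\bar\sigma\Big(L_j+\rho\sum_iW_{ji}m_i\varphi_i\Big)-\bar\sigma(L_j)\Big].\tag{4.7}$$

*In (4.7), the numbers $m_i$ and the functions $\varphi_i(y)=\sigma(\omega_i\cdot y-b_i)$ do not depend on $(a,W)$. They satisfy $\sum_im_i^2\le m^2$, $|\omega_i|\le1$ and $0\le b_i\le1$.*

*Proof.* Since $s'<c_1/2$, we can fix a first layer satisfying Lemma 4.2, given which the ball has probability at least $\frac12e^{-ns'}$. The map $\phi$ is then $C$-Lipschitz.

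**Step 1: good points of the paraboloid.** Let $\delta=\varepsilon\log n<\rho$. Let $\mathsf y\in\mathbb R^p$ be an auxiliary random vector that is, with probability $1/3$ each, zero, uniform on the sphere of radius $\delta$, or uniform in $\rho B_p$. Let $U$ be spanned by the top $\lfloor c_1n\rfloor$ eigenvectors of $\int\mathbb E\,\phi(x+\mathsf y)^{\otimes2}\,\pi(dx)$. This matrix has bounded trace, so

$$\int\mathbb E\,(h\cdot\phi(x+\mathsf y))^2\,\pi(dx)\le C|h|^2/n\quad\text{for }h\perp U.\tag{4.8}$$

Let $\mathsf G$ be the set of $x\in\operatorname{supp}\pi$ with

$$\operatorname{dist}(\phi(x),U)\ge\zeta\qquad\text{and}\qquad\frac1n\sum_i|w_i|^21_{\{|w_i\cdot x|\le\rho|w_i|\}}\le m^2.$$

By Lemma 4.2(ii), the first condition holds on a set of measure at least $cn^{-12/p}$. By (4.3) and Markov's inequality, the second fails on a set of measure at most $C\zeta^4$. Hence $\pi(\mathsf G)\ge\zeta^2$.

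**Step 2: the noise smooths the activation.** Put

$$\|f\|_{\mathsf G}^2=\int_{\mathsf G}\mathbb E_{\mathsf y}f(x+\mathsf y)^2\,\pi(dx),\qquad\mathcal E_b=\frac1n\sum_jb_j(\sigma-\bar\sigma)(u_j).$$

Fix $b\in\mathbb R^n$ with $|b|=\sqrt n$, and condition on the projections of the rows $W_j$ onto $U$. For $x\in\mathsf G$ and $|y|\le\rho$, the $u_j(x+y)$ are then independent Gaussian variables of variance at least $\zeta^2/4$. By (4.5), $\mathbb E\|\mathcal E_b\|_{\mathsf G}^2\le C/n$.

By (4.8), adding $h_j\perp U$ to each $W_j$ changes $\|\mathcal E_b\|_{\mathsf G}$ by at most

$$Cn^{-3/2}\sum_j|b_j||h_j|\le\frac Cn\Big(\sum_j|h_j|^2\Big)^{1/2}.$$

Gaussian concentration gives $P(\|\mathcal E_b\|_{\mathsf G}>Cn^{-1/2})\le e^{-4n}$. Take a union bound over a $\frac12\sqrt n$-net of the sphere $|b|=\sqrt n$, of size $5^n$. Outside probability $e^{-2n}$, we get $\|\mathcal E_b\|_{\mathsf G}\le C|b|/n$ for all $b$.

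Thus, with probability at least $\frac13e^{-ns'}$,

$$\|Z_n-z_\mu\|_\infty\le\varepsilon,\qquad|a|+\|W\|_{\rm op}\le C\sqrt n,\qquad\|\mathcal E_a\|_{\mathsf G}\le Cn^{-1/2}.$$

On this event, $\mathbb E_{\mathsf y}\mathcal E_a(x+\mathsf y)^2\le C/(n\zeta^2)\le\varepsilon^2$ on at least half of $\mathsf G$, measured by $\pi$. By Fubini's theorem there is a deterministic $x_*\in\mathsf G$ at which this holds on a sub-event $E_0$ of probability at least $\frac16e^{-ns'}$.

Define

$$f(y)=\frac1{n\rho}\sum_ja_j\bar\sigma(u_j(x_*+\rho y)),\qquad y\in B_p.$$

By homogeneity, $|Z_n-z_\mu|\le2\varepsilon$ on $2B_d$. Together with (4.2), this gives on $E_0$

$$\mathbb E_{\mathsf y}\big[(f-T\mathcal C_\mu)(\mathsf y/\rho)^2\big]\le(3\varepsilon/\rho)^2.\tag{4.9}$$

**Step 3: linearization at $x_*$.** Let $D$ be the $n\times p$ matrix with rows $n^{-1/2}1_{\{w_i\cdot x_*>0\}}w_i^y$. For $y\in B_p$,

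$$\phi_i(x_*+\rho y)-\phi_i(x_*)-\rho(Dy)_i=n^{-1/2}\sigma\big(\pm\rho\,w_i^y\cdot y-|w_i\cdot x_*|\big)=\rho\,m_i\varphi_i(y),$$

where $m_i=n^{-1/2}|w_i|1_{\{|w_i\cdot x_*|\le\rho|w_i|\}}$ and $\varphi_i$ is as in (3).

Put $g_j=D^\top W_j$ and $L_j(y)=u_j(x_*)+\rho\,g_j\cdot y$. On $E_0$ we have $\sum_j|g_j|^2\le Cn$, and therefore $\sum_j|a_j||g_j|\le Cn$.

Call $j$ *large* if $|g_j|>R:=\tau/(\delta\log n)$. There are at most $Cn/R^2\le N_0$ large indices. Let $f_1$ and $f_2$ be the sums of $a_j\bar\sigma(L_j)/(n\rho)$ over the large indices and over the others, respectively. Then $f=f_1+f_2+f_3$, and (4.9) implies (4.6). Since $|\varphi_i(y)|\le|y|$,

$$|f_3(y)|\le\frac Cn|a|\,\|W\|_{\rm op}\,m|y|\le Cm|y|.$$

This proves (3).

**Step 4: the large neurons exhaust the budget.** Let

$$S=\frac1n\sum_j|a_j||g_j|1_{\{|g_j|>\log n\}},$$

and let $S_1$ be the part of this sum over large indices. Note that $R>\log n$.

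Since $w_i\cdot x_*>0$ implies $w_i^0>-r|w_i|$, Lemma 4.2(i) gives $D^\top D\preceq\frac12(1+\kappa)^2\mathrm{Id}$. So the independent variables $|g_j|$ are stochastically dominated by $(1+\kappa)|Y|/\sqrt2$, where $Y\sim\gamma_p$. By dominated convergence,

$$\mathbb E\exp\Big(\frac{1+\kappa}{1+2\kappa}|a_1||Y|1_{\{|Y|>\log n\}}\Big)\to1.$$

Chernoff's bound now yields

$$P\big(S>(1+6\kappa)T\big)\le\exp\Big(-n\sqrt2\,T\,\frac{1+6\kappa}{1+2\kappa}+o(n)\Big)=o(e^{-ns'}).$$

We set $E=E_0\cap\{S\le(1+6\kappa)T\}$.

To bound $S_1$ from below, we measure the sharpness of the tip of the cone. With $\vartheta$ uniform on $S^{p-1}$, put

$$\mathcal Dh=\frac{\mathbb E\,h(\delta\vartheta/\rho)-h(0)}{(\delta/\rho)\,\mathbb E\sigma(\vartheta_1)}.$$

Then $\mathcal D\mathcal C_\mu=1$. By (4.9), $\mathcal Df=T+O(\varepsilon/\delta)=T+o(1)$. By Step 3, $\mathcal Df_3=O(m)=o(1)$.

Convexity and subadditivity of $\sigma$ give $0\le\mathcal D(\rho^{-1}\sigma(L_j-b))\le|g_j|$ for every $b\in\mathbb R$. Integrating against $\mathsf k$ gives the first of the following two bounds, and Taylor's formula gives the second:

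$$|\mathcal D(\rho^{-1}\bar\sigma(L_j))|\le\min\big\{(1+\kappa)|g_j|,\ C\delta|g_j|^2/\tau\big\}.$$

If $j$ is not large, the second bound is at most $C|g_j|/\log n$. Summing over $j$, we get $T\le(1+\kappa)S_1+o(1)$, so $S_1\ge(1-\kappa)T$. Therefore, on $E$,

$$S-S_1\le7\kappa T.\tag{4.10}$$

**Step 5: Fourier bounds.** Write

$$\rho^{-1}\bar\sigma(L_j)=\int\mathsf k(l)\,\rho^{-1}\sigma(L_j-\tau l)\,dl.$$

The values of $l$ with $|u_j(x_*)-\tau l|>\rho|g_j|$ contribute a function that is affine on $B_p$ and polynomially bounded. Its seminorm is smaller than any power of $1/n$.

The remaining values of $l$ fill an interval of length $2\rho|g_j|/\tau$. They contribute a signed mixture of ridge functions $\sigma_{\omega,b}$ with $\omega=g_j/|g_j|$, of total mass at most $|g_j|\min\{2,C\rho|g_j|/\tau\}$. By (2.7) and (4.10),

$$[f_2]\le C_p\big(14\kappa T+C\rho\tau^{-1}\log n\big)+o(1),$$

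which proves (2).

Finally, let $\Omega$ be $\mathsf S$ minus the tubes of radius $\log n$ around the large $g_j$. Then (2.7) gives $[f_1]_\Omega\le CS_1/\log n+o(1)$, which proves (1). ∎

## 5. Failure of the lower bound

By Lemma 4.1, $I(z_\mu)\le s$ for every $\mu$. To obtain (1.2), it remains to find $\mu$ for which the conclusion of Proposition 4.3 is impossible. We start with the round cone, for which the crude bound on $f_3$ is enough.

*Proof of Theorem 1.1 (d).* Let $\mu$ be uniform and $z=z_\mu$. Then $\mathcal C_\mu$ is a positive multiple of $|y|$. Away from the origin, the Fourier transform of $|y|$ is a nonzero multiple of $|\xi|^{-p-1}$, and that of $(1-\chi)|y|$ decays rapidly. So $|\mathcal F\mathcal C_\mu|\ge c_p\lambda^{-p-1}$ on $\mathsf S$.

Take $\beta=2\alpha/3$ and $\lambda^{p-1}=N_0/\zeta$, and suppose that (1.2) fails for some large $n$. The tubes in Proposition 4.3(1) have total volume at most $CN_0\lambda(\log n)^{p-1}=o(\lambda^p)$. Hence $[\mathcal C_\mu]_\Omega\ge c_p$. Proposition 4.3 and (2.8) give

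$$c_pT\le C_p\kappa T+o(1)+C\lambda^{1+p/2}(m+\varepsilon/\rho).$$

The last term is at most

$$n^{1/2-\alpha-\alpha/3+O(1/p)}=n^{-\frac43(\alpha-3/8)+O(1/p)},$$

which tends to zero if $C_0$ is large. For $\kappa$ small in terms of $p$, this is a contradiction. ∎

To reach the exponent $1/4$ we must take $\rho$ much larger. Then $f_3$ is no longer small compared with the required accuracy. We use instead that its conditional means form a set of small entropy, whatever the first layer is.

**Lemma 5.1.** *There is a deterministic set $\mathcal K_n\subseteq C(B_p)$, independent of $\mu$ and of the first layer, with the following properties.*

*(i) For $t\ge n^{-1/2}$, it is covered by $\exp(m^2t^{-2}\log^Cn)$ balls of radius $t$ in $L^2(B_p)$.*

*(ii) In the setting of Proposition 4.3, $\mathbb E[f_3\mid E']\in\mathcal K_n$ for every event $E'\subseteq E$ with $P(E')\ge e^{-n}$.*

The proof is in Appendix A.

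*Proof of Theorem 1.1 (c).* Take $\beta=\alpha-1/4$ and $\lambda=n^{(1-\beta)/(2p)}$. Then $\varepsilon/\rho=n^{-1/4}$, and

$$\lambda^{1+p/2}n^{-1/4}=n^{-\beta/4+O(1/p)},\qquad\frac{N_0}{\lambda^{p-1}}=n^{-3\beta/2+O(1/p)},\qquad m^2\lambda^3=n^{-\beta+O(1/p)}.\tag{5.1}$$

If $C_0$ is large, then $\beta\ge30/p$ and all three exponents are negative.

**Step 1: many separated cones.** Fix $K$ large in terms of $p$. Choose an even number $M\ge c\lambda^{p-1}$ of unit vectors $\theta_i$ whose lines make angles of at least $5K/\lambda$. The tubes $\mathsf T_{\theta_i}(K)$ are then disjoint. Integrating over them and using (2.7), we find, for all real $b_i$,

$$\Big[\sum_ib_i\sigma_{\theta_i,0}\Big]\ge(c_p-C_p/K)\sum_i|b_i|\ge\frac{c_p}2\sum_i|b_i|.$$

Pair up the $\theta_i$, and consider the uniform measures on sets containing one vector from each pair. By the Gilbert–Varshamov bound, there is a family $\mathcal M$ of at least $e^{cM}$ such measures, any two of which differ on at least a quarter of the pairs. Thus

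$$[T\mathcal C_\mu-T\mathcal C_{\mu'}]\ge c_pT\quad\text{for distinct }\mu,\mu'\in\mathcal M.\tag{5.2}$$

**Step 2: few attainable cones.** Suppose that for some large $n$, (1.2) fails for every $z_\mu$ with $\mu\in\mathcal M$. We apply Proposition 4.3 to each of them.

The function $f_1$ has $O(N_0)$ polynomially bounded parameters. It therefore lies within uniform distance $1/n$ of a deterministic set $\mathcal N$ with $\log|\mathcal N|\le CN_0\log n$. For each $\mu$, choose $f_0\in\mathcal N$ such that

$$E'=E\cap\{\|f_1-f_0\|_\infty\le1/n\}$$

has probability at least $P(E)/|\mathcal N|\ge e^{-n}$.

Average (4.6) over $E'$. Cover $\mathcal K_n$ by balls of radius $t=\lambda^{-1-p/2}/\log n$, and let $f_*$ be the centre of a ball containing $\mathbb E[f_3\mid E']$. By convexity, (2.8) and (5.1),

$$[T\mathcal C_\mu-f_0-f_*]\le C_p\kappa T+o(1).$$

For $\kappa$ small in terms of $p$, (5.2) shows that distinct measures $\mu$ give distinct pairs $(f_0,f_*)$. By Lemma 5.1(i) and (5.1), however, the logarithm of the number of pairs is at most

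$$CN_0\log n+m^2\lambda^{p+2}\log^Cn=o(\lambda^{p-1}).$$

This contradicts $\log|\mathcal M|\ge c\lambda^{p-1}$. Hence, for every large $n$, some $\mu\in\mathcal M$ gives a function $z_n=z_\mu$ satisfying (1.2). ∎

## Appendix A. Proof of Lemma 5.1

The covariance of the Gaussian noise in (4.7) is determined by the first layer, which may depend on the target. We introduce a norm that controls averages over this noise for all first layers at once.

**Step 1: a description-length norm.** Consider expressions in prefix notation built from

- the coordinates $y_1,\dots,y_p$,
- the constants in $n^{-10}\mathbb Z\cap[-n^{10},n^{10}]$,
- the operations $+$ and $\times$, and
- the functions $\sigma,\bar\sigma,\bar\sigma',\dots,\bar\sigma^{(p)}$.

The *size* $J(e)$ of a function $e$ on $B_p$ is the length of its shortest expression. At most $n^{21J}$ functions have size $J$. For $f\in C(B_p)$ define

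$$\|f\|_*=\inf_{(c_e)}\Big\{\sum_e|c_e|\sqrt{J(e)}\,\|e\|_\infty+n\Big\|f-\sum_ec_ee\Big\|_\infty\Big\},$$

where $e$ ranges over the nonzero functions of size at most $n^2$. This is a norm with $\|f\|_\infty\le\|f\|_*\le n\|f\|_\infty$. In particular, $\|e\|_*\le\sqrt{J(e)}\|e\|_\infty$ for functions of any finite size.

Let $(G_e)$ be centred Gaussian variables of variance at most $1$. A union bound shows that $\Gamma=\max_e|G_e|/\sqrt{J(e)}$ satisfies $P(\Gamma>t)\le Ce^{-t^2/4}$ for $t\ge10\sqrt{\log n}$. Hence

$$\|\Gamma\|_{L^{1+\log n}}\le C\sqrt{\log n}.\tag{A.1}$$

Apply this to the isonormal process on $L^2(B_p)$, and use Sudakov's inequality for the absolutely convex hull of the functions $e/(\sqrt{J(e)}\|e\|_\infty)$. It follows that $\{\|f\|_*\le A\}$ is covered by $\exp(CA^2t^{-2}\log n)$ balls of radius $t$, whenever $t\ge CA/n$.

So any set $\mathcal K_n=\{\|f\|_*\le m\log^Cn\}$ satisfies (i). It remains to prove that

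$$\|\mathbb E[f_3\mid E']\|_*\le m\log^Cn.\tag{A.2}$$

**Step 2: products and compositions.** Let $\mathcal B$ be the absolutely convex hull of the functions $\sigma(\omega\cdot y-b)$ with $|\omega|\le1$ and $0\le b\le1$. Let $h\in A\mathcal B$ with $n^{-1}\le A\le n^2$, and let $1\le J\le4n^2$. Then there is $h_J$ of size at most $CJ$ with

$$\|h-h_J\|_\infty\le CA/\sqrt J.$$

Indeed, sample $J$ terms independently from the representation of $h$. Symmetrization and contraction bound the expected uniform error by $CA/\sqrt J$. Rounding the constants adds $O(n^{-8})$.

For $e$ of size $J\le n^2$, and $h\in A\mathcal B$ with any $A\ge0$, we claim that

$$\|eh\|_*\le C\log n\,\|e\|_\infty\big(\sqrt J\,\|h\|_\infty+A\big).\tag{A.3}$$

By homogeneity take $A=1$. Telescope $h$ along $h_J,h_{4J},h_{16J},\dots$, until the index reaches $n^2$. The first term satisfies $\|eh_J\|_*\le C\|e\|_\infty(\sqrt J\|h\|_\infty+1)$. Each of the $O(\log n)$ differences contributes at most $C\|e\|_\infty$. So does the remainder, whose uniform norm is at most $C\|e\|_\infty/n$. This proves (A.3). In particular,

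$$\|fh\|_*\le CA\log n\,\|f\|_*\quad\text{for }f\in C(B_p),\ h\in A\mathcal B.\tag{A.4}$$

Now let $L$ be affine with coefficients at most $n$, and let $h\in A\mathcal B$ with $n^{-1}\le A\le n^2$. Round $L$ and $\rho$, and telescope along $0,h_1,h_4,h_{16},\dots$ inside $\bar\sigma^{(l)}$, which is $C\tau^{-l}$-Lipschitz. The same count gives

$$\|\bar\sigma^{(l)}(L+\rho h)-\bar\sigma^{(l)}(L)\|_*\le C\tau^{-l}\rho A\log n,\qquad0\le l\le p.\tag{A.5}$$

Also $\|\bar\sigma^{(l)}(L)\|_*\le C\tau^{1-l}$ for $1\le l\le p$.

**Step 3: Gaussian factors.** Let $Y\sim\gamma_n$ and $\xi=\sum_iY_im_i\varphi_i$. Let $f$ be a bounded random element of $C(B_p)$, which may depend on $Y$ in any way. With $q=1+1/\log n$, we claim that

$$\|\mathbb E[f\xi^l]\|_*\le(Cm\log^2n)^l\,\big(\mathbb E\|f\|_*^q\big)^{1/q},\qquad1\le l\le p.\tag{A.6}$$

First let $l=1$. Write $f=\sum_ec_ee+f^\circ$ with cost at most $2\|f\|_*$. This can be done measurably, by taking the first suitable vector $(c_e)$ in a list of all rational vectors. Then

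$$\mathbb E[f\xi]=\sum_ee\,h_e+\mathbb E[f^\circ\xi],\qquad h_e=\mathbb E[c_e\xi].$$

Let $\theta_e$ be a unit vector in the direction of $\mathbb E[c_eY]$, and define $\Gamma$ from $G_e=\theta_e\cdot Y$. By Cauchy–Schwarz, $h_e\in A_e\mathcal B$, where

$$A_e=m\,|\mathbb E[c_eY]|\le m\sqrt{J(e)}\,\mathbb E[|c_e|\Gamma].$$

Also $\|h_e\|_\infty\le\mathbb E[|c_e|\,\|\xi\|_\infty]$. Summing (A.3) over $e$ gives

$$\|\mathbb E[f\xi]\|_*\le C\log n\ \mathbb E\big[\|f\|_*(\|\xi\|_\infty+m\Gamma)\big].$$

The process $\xi$ vanishes at $0$, and its increments have standard deviation at most $m|y-y'|$. By chaining and concentration, $\|\xi\|_\infty/m$ obeys the same bound (A.1) as $\Gamma$. Hölder's inequality now proves (A.6) for $l=1$.

By successive conditioning, the bound in (A.6) holds for $\mathbb E[f\xi_1\cdots\xi_l]$, where $\xi_1,\dots,\xi_l$ are built from independent vectors $Y^1,\dots,Y^l\sim\gamma_n$. Realize these vectors so that $Y=l^{-1/2}\sum_iY^i$, and so that they are independent of $f$ given $Y$. Wick's formula gives

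$$\mathbb E[\xi_1\cdots\xi_l\mid Y]=l^{-l/2}\,{:}\xi^l{:}\,,$$

where ${:}\xi^l{:}$ is the Wick power. So (A.6) holds for Wick powers.

Finally, $\xi^l$ is a fixed linear combination of the products $V^j\,{:}\xi^{l-2j}{:}$, where $V=\sum_im_i^2\varphi_i^2$. By (A.4), multiplication by $V$ has norm at most $Cm^2\log^2n$. This proves (A.6).

If $\|f\|_*\le n^C$ almost surely, the choice of $q$ also gives

$$(\mathbb E\|f\|_*^q)^{1/q}\le C(1+\mathbb E\|f\|_*).\tag{A.7}$$

**Step 4: conclusion.** We work under the law conditioned on $E'$, whose relative entropy is at most $n$. By Talagrand's inequality, on an enlarged space we can write $W_j=Y_j+\Delta_j$, with $Y_j\sim\gamma_n$ and $\sum_j\mathbb E|\Delta_j|^2\le2n$. Accordingly,

$$\sum_iW_{ji}m_i\varphi_i=\xi_j+h_j,$$

where $\xi_j$ is as in Step 3 and $h_j\in m(1+|\Delta_j|)\mathcal B$.

Since $|W_j|\le C\sqrt n$, the event $|\Delta_j|>n$ has probability at most $e^{-n}$. The $j$th summand of (4.7) is polynomially bounded, so we may multiply it by $1_{\{|\Delta_j|\le n\}}$ at negligible cost.

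By Taylor's formula,

$$\frac{\bar\sigma(L_j+\rho h_j+\rho\xi_j)-\bar\sigma(L_j)}\rho=\sum_{l=0}^pF_{j,l}\,\xi_j^l+O\big((\rho/\tau)^p|\xi_j|^{p+1}\big),$$

where

$$F_{j,0}=\frac{\bar\sigma(L_j+\rho h_j)-\bar\sigma(L_j)}\rho,\qquad F_{j,l}=\frac{\rho^{l-1}}{l!}\bar\sigma^{(l)}(L_j+\rho h_j)\quad(l\ge1).$$

The remainder is negligible, because $(\rho/\tau)^p\le n^{-20}$ and $\|\cdot\|_*\le n\|\cdot\|_\infty$. On $\{|\Delta_j|\le n\}$, Step 2 gives

$$\|F_{j,0}\|_*\le Cm(1+|\Delta_j|)\log n,\qquad\|F_{j,l}\|_*\le C(1+|\Delta_j|)\log n\quad(l\ge1).$$

For $l=0$ use Jensen's inequality. For $l\ge1$ use (A.6) and (A.7) with $f=a_jF_{j,l}1_{\{|\Delta_j|\le n\}}$. We obtain

$$\|\mathbb E f_3\|_*\le m\log^Cn\,\Big(1+\frac1n\sum_j\mathbb E\big[|a_j|(1+|\Delta_j|)\big]\Big).$$

The last factor is bounded, by Cauchy–Schwarz and $|a|\le C\sqrt n$. This proves (A.2). ∎
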